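# Adaptive agents with asymmetric information: a re-entrant phase and a critical learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rigorous long-time analysis of the linearised asset market with private information introduced by Berg et al. [1] and studied dynamically by De Martino and Galla [2]. At every learning rate $\Gamma$, the time-averaged investments of the on-line and batch processes minimise the same quadratic function. For agents who correct for their market impact ($\eta>0$), where a single phase had been reported, we find a re-entrant phase in which a finite fraction of agents stops trading. It exists precisely when $\eta$ is below an explicit threshold, and we give its boundaries in closed form. For $\eta=0$ we solve the non-ergodic phase for uniformly biased initial conditions and $\Gamma<2$. For $\eta=0$ we also compute the on-line price fluctuations in two limits: small $\Gamma$ inside either inefficient phase (for the same initial conditions), and arbitrary $\Gamma$ as the efficiency transition $\alpha_c$ is approached from above. In the latter limit the ratio of fluctuations to inefficiency stays finite if and only if $\Gamma<4/\alpha_c$.

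## 1. Introduction

Markets of many adaptive traders can be studied as mean-field systems with quenched disorder. The best known example is the Minority Game [3, 4], whose players all react to one public signal. Berg, Marsili, Rustichini and Zecchina [1] proposed a market in which each trader sees only a private binary signal, and computed its equilibria with replicas. De Martino and Galla [2] applied generating functionals to a batch version of the learning rule. Assuming an ergodic steady state, they obtained the persistent order parameters and the phase diagram. Their solution does not cover the non-ergodic phase, and they left open how the price fluctuations depend on the learning rate.

The purpose of this paper is to prove the steady-state theory for the original on-line rule, to correct it, and to extend it in these two directions. Theorem 1 identifies the time averages at any system size and learning rate. Theorem 2 gives their thermodynamic limit, including the non-ergodic phase when $\Gamma<2$ and the initial bias is uniform. Theorem 3 determines the price fluctuations of price takers in the two limits described above. Theorem 4 shows that the phase diagram given in [2] for $\eta>0$ misses a phase. It also shows that the statement in [1] that every agent invests at $\eta=1$ fails in the linearised model when returns are sufficiently dispersed. Elsewhere in the inefficient regime our order parameters are those of [1, 2], and only the proofs are new.

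We do not use path integrals. The link between time averages and a minimisation problem was argued in [1] for $\Gamma\to0$, and by Marsili and Challet [5] for the Minority Game. For the thermodynamic limit we use Gordon's comparison method [6, 7], in the universal form due to Oymak and Tropp [8]. The idea of reading empirical distributions off near-minimisers is taken from high-dimensional regression [9, 10].

## 2. Model definitions

There are $N$ agents and $\Omega=\lfloor\alpha N\rfloor$ states of the world. In state $\omega$ the asset returns $R^\omega=\bar R+\tilde R^\omega/\sqrt N$, with $\bar R>0$, and agent $i$ sees the signal $k_i^\omega$. The $\tilde R^\omega$ are centred Gaussians of variance $\lambda^2>0$, and the $k_i^\omega$ are uniform signs forming an $\Omega\times N$ matrix $K$. All are independent and quenched.

Agent $i$ has a propensity $u_{i\sigma}$ for each signal $\sigma=\pm1$ and invests $z_{i\sigma}=[u_{i\sigma}]_+$, where $[u]_\pm=\max(\pm u,0)$. We write $j=(i,\sigma)$ and $b^\omega_j=\mathbf 1\{k_i^\omega=\sigma\}$, and let $B$ be the matrix with rows $b^\omega$. The price is $p^\omega=b^\omega\cdot z/N$, and we set $e^\omega(z)=R^\omega-p^\omega$. The *on-line* process is
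$$u_j(\ell+1)=u_j(\ell)+\Gamma\, b_j^{\omega(\ell)}\Big[e^{\omega(\ell)}(z(\ell))-\frac\eta N z_j(\ell)\Big],\tag{1}$$
where the states $\omega(\ell)$ are independent and uniform, $\Gamma>0$ is the learning rate and $\eta\ge0$ is the impact correction. In the *batch* process the increment is replaced by its flat average $\mathbb E_\omega$ over states. With $z_{i\sigma}=x_i+\sigma y_i$, the constraint $z\ge0$ reads $x_i\ge|y_i|$, and
$$\sqrt N e^\omega=m+\tilde R^\omega-\frac{k^\omega\cdot y}{\sqrt N},\qquad m=\frac1{\sqrt N}\sum_i(\bar R-x_i).\tag{2}$$

The observables are
$$H_N=\sum_\omega\langle R-p|\omega\rangle^2,\qquad q_N=\frac1N\sum_i\langle y_i\rangle^2,\qquad \delta p^2=N\langle\!\langle(p-\langle p|\omega\rangle)^2\rangle\!\rangle.\tag{3}$$
Here $\langle\cdot\rangle$ is a time average and $\langle\cdot|\omega\rangle$ a time average in state $\omega$. The average $\langle\!\langle\cdot\rangle\!\rangle$ also includes the expectation over the sequence of states, at fixed disorder. If an average is not known to converge, we take any subsequence of horizons along which all the averages in use converge. Our statements hold for every such choice. The limit $N\to\infty$ is taken afterwards, and "w.h.p." means with probability tending to one. An agent *stops trading* if $z_{i+}(\ell)=z_{i-}(\ell)=0$ for all large $\ell$.

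The picture proposed in [2] is as follows. For $\eta=0$ the market is efficient ($H=0$) and non-ergodic below a value $\alpha_c$. Between $\alpha_c$ and
$$\alpha^\star=1+\frac{2\lambda^2}{\pi\bar R^2}$$
lies the "1+0 phase", in which agents invest under one signal or not at all. Above $\alpha^\star$ lies the "2-phase". For $\eta>0$ there is only a "1+2 phase", in which agents invest under one signal or both.

## 3. Long-time analysis

### 3.1. On-line and batch dynamics

Let $n_j=\sum_\omega b_j^\omega$ and
$$\mathcal H(z)=|e(z)|^2+\frac{\eta}{N^2}\sum_j n_jz_j^2,\qquad J=\frac{B^TB+\eta\,\mathrm{diag}(n_j)}{\Omega N}.\tag{4}$$
This is the finite-$N$ form of the Hamiltonian of [1]. As a non-negative quadratic function, it has a minimiser $z^*$ on $\{z\ge0\}$. Put $e_*=e(z^*)$ and $g=\frac{N}{2\Omega}\nabla\mathcal H(z^*)$. Then $g\ge0$ and $g\cdot z^*=0$. Writing $\Delta$ for the change in one step, we have
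$$\mathcal H(z)-\mathcal H(z^*)=\frac\Omega N\big[2g\cdot z+(z-z^*)\cdot J(z-z^*)\big],\qquad \mathbb E_\omega\Delta u=-\Gamma\big[g+J(z-z^*)\big].\tag{5}$$
In particular $e_*$ and $g$ do not depend on the choice of $z^*$. For $\eta=0$ we have $g=-\mathbb E_\omega[e_*^\omega b^\omega]$.

We shall use the convex function
$$V(u)=\tfrac12|[u]_+|^2-z^*\cdot u+\tfrac12|z^*|^2=\tfrac12|z-z^*|^2+z^*\cdot[u]_-\ \ge0.\tag{6}$$
For an on-line step with $\eta=0$, write $e$ and $e_*$ for the components in the current state $\omega$. Taylor's formula gives exactly
$$\Delta V=\Gamma N\Big[e\,e_*-\Big(1-\frac{\Gamma a}2\Big)e^2\Big],\qquad a=\frac2N\int_0^1(1-t)\,\#\{j:b^\omega_j=1,\ u_j+t\Gamma e>0\}\,dt.\tag{7}$$
The number $a\in[0,1]$ is the fraction of investing agents, averaged along the step.

**Theorem 1.** *Fix $N$, the disorder, $u(0)$, $\eta\ge0$ and $\Gamma>0$. For both processes the following hold almost surely.*

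*(i) The investments are bounded, and every limit point of $\bar z_L=L^{-1}\sum_{\ell<L}z(\ell)$ minimises $\mathcal H$. Moreover $u(L)/L\to-\Gamma g$ and $\langle R-p|\omega\rangle=e_*^\omega$.*

*(ii) If $\eta=0$, $\min\mathcal H=0$ and $\Gamma<2$, then $z(\ell)$ converges to the point $z^\infty$ of $\{z\ge0:e(z)=0\}$ nearest to $u(0)$.*

Part (ii) adapts the Bregman-distance argument for sparse Kaczmarz iterations [11, 12].

*Proof.* (i) Let $R_{\max}=\max_\omega|R^\omega|$. Since $p^\omega\ge z_j/N$ when $b_j^\omega=1$, a propensity can increase only while it is below $NR_{\max}$, and then by at most $\Gamma R_{\max}$. Hence $z$ and $\Delta u$ are bounded by constants.

Let $\tilde u(\ell)=u(\ell)-u(0)+\Gamma\ell g$. This vector lies in the range of $J$, on which $\|v\|_*^2=v\cdot J^+v$ defines a norm ($J^+$ is the pseudo-inverse). By (5),
$$\mathbb E_\omega\Delta\|\tilde u\|_*^2=-2\Gamma\,\tilde u\cdot(z-z^*)+\mathbb E_\omega\|\Delta\tilde u\|_*^2.\tag{8}$$
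From $u=z-[u]_-$ and $g\cdot(z-z^*)\ge0$ we get
$$\tilde u\cdot(z-z^*)\ge V+(z^*-u(0))\cdot(z-z^*).\tag{9}$$
The right-hand side is bounded below, so $\mathbb E\|\tilde u(L)\|_*^2=O(L)$. The Borel–Cantelli lemma along the squares, together with the bounded increments, gives $\tilde u(L)/L\to0$.

By (5), $\tilde u(L)+\Gamma LJ(\bar z_L-z^*)$ is a martingale with bounded increments. Hence $J(\bar z_L-z^*)\to0$. If $g_j>0$ then $u_j\to-\infty$, so $g\cdot\bar z_L\to0$ as well. Thus $\mathcal H(\bar z_L)\to\min\mathcal H$. The statement on conditional averages follows from the strong law for martingales, since $\omega(\ell)$ is independent of the past.

(ii) By (7), $\mathbb E_\omega\Delta V\le-\Gamma N(1-\Gamma/2)\mathbb E_\omega e^2$. By convexity of $V$, the same bound holds for a batch step. Hence $\sum_\ell|e(z(\ell))|^2<\infty$ almost surely.

The vector $u(\ell)-u(0)$ lies in the row space of $B$, and $z(\ell)-u(\ell)\ge0$ is orthogonal to $z(\ell)$. These are the conditions for $z(\ell)$ to be the point of $Z_\ell=\{z\ge0:Bz=Bz(\ell)\}$ nearest to $u(0)$. Hoffman's bound [13] gives $\mathrm{dist}(z^\infty,Z_\ell)\le C_B|Bz^\infty-Bz(\ell)|\to0$, with $C_B$ depending only on $B$. So every limit point of $z(\ell)$ has $e=0$ and is no farther from $u(0)$ than $z^\infty$. It therefore equals $z^\infty$. ∎

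### 3.2. The effective-agent problem

Let $G$ be a standard Gaussian. Let $\mathcal C$ be the set of pairs $(X,Y)$ of square-integrable functions of $G$ with $X\ge|Y|$ and $\mathbb EX=\bar R$. For a real parameter $y_0$ put
$$\rho_m(Y)=\sqrt{\alpha(\lambda^2+m^2+\mathbb EY^2)}-\mathbb E[GY],\qquad\rho=\rho_0,\qquad P(X,Y)=\mathbb E[X^2+(Y-y_0)^2].\tag{10}$$
The functional $\rho$ is strictly convex. It is coercive in $Y$ on $\mathcal C$, because $\mathbb E[GY]\le r\bar R+\|G\mathbf 1\{|G|>r\}\|_2\|Y\|_2$ for every $r>0$. Its minimum over $\mathcal C$ is therefore attained. This minimum is concave and strictly increasing in $\sqrt\alpha$, negative for small $\alpha$ and positive for $\alpha\ge1$. We define $\alpha_c\in(0,1)$ as its zero and distinguish two cases.

* **Case I** (inefficient): $\eta>0$, or $\eta=0$ and $\alpha>\alpha_c$. Set $y_0=0$ and minimise $[\rho]_+^2+\eta\alpha P$ over $\mathcal C$.
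* **Case E** (efficient): $\eta=0$ and $\alpha<\alpha_c$. Given an initial bias $u_0$, set $y_0=u_0$ and minimise $P$ over $\mathcal C\cap\{\rho\le0\}$.

A minimiser $(X^*,Y^*)$ exists by weak compactness. Put $\beta=\rho(Y^*)$ and $P^*=P(X^*,Y^*)$. By Jensen's inequality the minimiser of $P$ alone is non-random, so it has $\rho>0$. It follows that $\beta>0$ in case I. It also follows that in case E the constraint $\rho\le0$, which is strictly feasible, has a positive multiplier, so $\beta=0$. In both cases $(X^*,Y^*)$ minimises $\rho+\gamma P$ over $\mathcal C$, with $\gamma=\eta\alpha/(2\beta)$ in case I and some $\gamma>0$ in case E.

Define
$$\tau^2=\lambda^2+\mathbb EY^{*2},\qquad\kappa=\frac{2\gamma\tau}{\sqrt\alpha},\qquad W=\frac{\tau G}{\sqrt\alpha}+\kappa y_0.$$
The minimum of $\rho+\gamma P$ is a finite convex function of $\bar R>0$. So the constraint $\mathbb EX=\bar R$ has a multiplier, which we write as $\mu\sqrt\alpha/\tau$. The first-order conditions say that, pointwise,
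$$(X^*,Y^*)\ \text{ minimises }\ (1+\kappa)y^2-2Wy+\kappa x^2+2\mu x\ \text{ over }x\ge|y|.\tag{11}$$
Hence
$$Y^*=\mathrm{sgn}(W)\min\Big\{\frac{|W|}{1+\kappa},\frac{[|W|-\mu]_+}{1+2\kappa}\Big\},\qquad X^*=\begin{cases}|Y^*|&\text{if }\mu>0,\\ \max(|Y^*|,-\mu/\kappa)&\text{if }\kappa>0.\end{cases}\tag{12}$$
The only other possibility is $\kappa=\mu=0$, where $X^*$ is not unique.

Gaussian integration by parts gives $\beta=\sqrt\alpha\,\tau(1-\nu)$, with $\nu=\alpha^{-1}\mathbb E[\partial Y^*/\partial W]$. Thus $(\tau,\kappa,\mu)$ solves
$$\tau^2=\lambda^2+\mathbb EY^{*2},\qquad\mathbb EX^*=\bar R,\qquad\kappa(1-\nu)=\eta,\tag{13}$$
with $\nu<1$ in case I, and with $\nu=1$ and $\kappa>0$ in case E. By convexity these conditions are also sufficient, and they determine $Y^*$ uniquely. In the notation of [2], $\nu=\Gamma\chi/(1+\Gamma\chi)$ and $\mu$ is a positive multiple of $\varphi$.

We need a quantitative form of optimality. Let $X\ge|Y|$ be square-integrable variables on any probability space carrying $G$, and let $m^2+\mathbb EY^2\le M$. Then for some $c=c(M)>0$,
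$$\rho_m(Y)+\gamma P(X,Y)\ge\beta+\gamma P^*-\frac{\mu\sqrt\alpha}{\tau}(\mathbb EX-\bar R)+c\,(m^2+\mathcal D),\tag{14}$$
where
$$\mathcal D=\mathbb E\big[(Y-Y^*)^2+\kappa(X-X^*)^2+[\mu-|W|]_+X\big].$$
To see this, expand around $(X^*,Y^*)$ and $m=0$. The quadratic terms come from $P$ and from the strong convexity of $\sqrt{\lambda^2+m^2+\|Y\|_2^2}$ on bounded sets. Apart from the multiplier term, the linear term is $\sqrt\alpha/\tau$ times the expectation of
$$\big((1+\kappa)Y^*-W\big)(Y-Y^*)+(\kappa X^*+\mu)(X-X^*).$$
This is non-negative by (11). Where $|W|<\mu$ it equals $\mu X-WY\ge(\mu-|W|)X$.

### 3.3. The thermodynamic limit

**Theorem 2.** *Consider either process. In case I let $\Gamma>0$ and $u(0)$ be arbitrary. In case E let $\Gamma<2$ and $u_{i\sigma}(0)=\sigma u_0$. Then, in probability,*
$$H_N\to H=\alpha\tau^2(1-\nu)^2,\qquad q_N\to q=\tau^2-\lambda^2,$$
*and the empirical law of $(\langle x_i\rangle,\langle y_i\rangle)$ converges weakly to the law of $(X^*,Y^*)$. If $\kappa=\mu=0$, the last statement concerns only the second component.*

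*In case I with $\mu>0$, the fraction of agents who stop trading converges to $\phi_0=\mathbb P(|W|<\mu)$. In case E, $H_N=0$ w.h.p. for all $\Gamma>0$ and all $u(0)$.*

We use two published results. First, w.h.p. the largest singular value of $K$ is $O(\sqrt N)$, and for $\alpha<1$ its $\Omega$-th singular value is at least a positive constant times $\sqrt N$ [14]. The second is a special case of [8, Theorem II], with moment parameter $12$ and the unit ball rescaled.

> Fix $r\ge1$ and $\varepsilon\in(0,1)$. Let $\Pi$ be a $d\times D$ matrix of independent entries, each a standard Gaussian or a uniform sign. For a non-empty closed subset $T$ of the ball of radius $r$ in $\mathbb R^D$, put $\mathcal E_d(T)=\mathbb E\min_{v\in T}(\sqrt d|v|+\xi\cdot v)$, with $\xi$ a standard Gaussian vector. Suppose that $\varepsilon D\le d\le D/\varepsilon$, $\mathcal E_d(T)\ge\varepsilon\sqrt d$ and $D\ge D_0(r,\varepsilon)$. Then, with probability $1-O(D^{-2})$, $\min_T|\Pi v|\ge(1-\varepsilon)\mathcal E_d(T)$, and for convex $T$ also $\min_T|\Pi v|\le(1+\varepsilon)\mathcal E_d(T)$.

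Write $P_N=N^{-1}\sum_i[x_i^2+(y_i-y_0)^2]$.

**Lemma.** *Fix $M,\delta>0$.*

*(a) W.h.p. the following holds for all $\omega$ and all $z\ge0$ with $m^2+|y|^2/N\le M$. A uniform agent index $I$ can be coupled to a standard Gaussian $G$, independent of $k^\omega_I$, so that*
$$\Big(\sum_{\omega'\ne\omega}e^{\omega'}(z)^2\Big)^{1/2}\ge\rho_m(y_I)-\delta.$$

*(b) Let $X\ge|Y|$ be square-integrable functions of $G$ with $\mathbb EX>0$. W.h.p. there is $(x,y)$ with*
$$x_i\ge|y_i|,\qquad \frac1N\sum_ix_i=\mathbb EX,\qquad P_N\le P(X,Y)+\delta,\qquad \frac{|\tilde R-Ky/\sqrt N|}{\sqrt N}\le[\rho(Y)]_++\delta.$$

*Proof.* Multiply each row $(\tilde R^{\omega}/\lambda,1,k^{\omega})$ by an independent uniform sign. The resulting matrix $\Pi$ has independent entries of the required kind. For $v=(\lambda,m,-y/\sqrt N)$, the components of $\Pi v$ are $\pm\sqrt Ne^\omega$, by (2).

(a) Fix $\omega$, condition on $k^\omega$, and delete that row. Let $w(y)$ be the supremum of $\mathbb E[Gy_I]$ over the allowed couplings. It is continuous in $y$ and lies in $[0,\sqrt M]$. Given the Gaussian coordinates $\xi_i$ paired with the $y_i$, couple $G$ to $\xi_I$ monotonically within each of the two groups $\{i:k_i^\omega=\pm1\}$. This gives
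$$N^{-1}\textstyle\sum_i\xi_iy_i\le w(y)+\sqrt M\,\|\xi_I-G\|_2.$$
The last norm has expectation $o(1)$, uniformly in the group sizes, because Gaussian empirical laws converge in the quadratic Wasserstein distance.

Let $T$ be the set of $v$ with $A_1\le m^2+|y|^2/N\le M$ and $w(y)\le w_1$. If it is non-empty, then
$$\mathcal E_{\Omega-1}(T)/\sqrt N\ge\sqrt{\alpha(\lambda^2+A_1)}-w_1-o(1).$$
If this bound is below $\delta/2$ there is nothing to prove. Otherwise apply the quoted theorem with small $\varepsilon$. A union bound over a sufficiently fine fixed grid of pairs $(A_1,w_1)$, and over $\omega$, proves (a).

(b) Let $T$ be the set of $(\lambda,0,-y/\sqrt N)$ for which some $x$ satisfies the first three conditions. It is compact, convex and bounded uniformly in $N$. Take $(x_i,y_i)=(X(\xi_i),Y(\xi_i))$, rescaled by a factor $1+o(1)$ to fix the mean. By the law of large numbers this point is admissible w.h.p., and it gives $\mathcal E_\Omega(T)\le\sqrt N(\rho(Y)+o(1))$. The exceptional event is negligible, because the minimum defining $\mathcal E_\Omega$ is $O(\sqrt N+|\xi|)$.

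Let $d\ge\Omega$ be the least integer with $\mathcal E_d(T)\ge\varepsilon\sqrt d$. Since $|v|\ge\lambda$ on $T$, we have $d=O(N)$ uniformly in $\varepsilon<\lambda/2$. By minimality, $\mathcal E_d\le\max(\mathcal E_\Omega,\varepsilon\sqrt d+O(1))$. Add $d-\Omega$ independent rows to $\Pi$, which can only increase $|\Pi v|$, and apply the upper bound with small $\varepsilon$. ∎

*Proof of Theorem 2.* All statements below hold w.h.p. Constants $C$ are independent of $N$ and of the small parameters.

*Case I.* Uniformly in $j$ we have $n_j=(1+o(1))\Omega/2$, so $\mathcal H=|e|^2+(1+o(1))\eta\alpha P_N$. Put $\mathcal H_\infty=\beta^2+\eta\alpha P^*$ and $M=P^*+2$. Consider the convex set
$$\mathcal S_\delta=\{z\ge0:\mathcal H(z)\le\mathcal H_\infty+\delta\}.$$
By part (b) of the lemma it contains a point with $m=0$ and $|y|^2/N<M$.

Take $z\in\mathcal S_\delta$ with $m^2+|y|^2/N\le M$, and any $\omega$. Apply part (a), the inequality $r^2\ge2\beta r-\beta^2$, and (14) with $(X,Y)=(x_I,y_I)$. Since $\eta\alpha=2\beta\gamma$ and $\mathbb Ex_I-\bar R=-m/\sqrt N$, we obtain
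$$\mathcal H(z)\ge\mathcal H_\infty+e^\omega(z)^2+2\beta c\,(m^2+\mathcal D)-C\delta.$$
Therefore
$$e^\omega(z)^2+m^2+\mathcal D\le C\delta.\tag{15}$$
For small $\delta$ this excludes $m^2+|y|^2/N=M$. By convexity all of $\mathcal S_\delta$ lies inside that surface, so (15) holds throughout $\mathcal S_\delta$. We also obtain $\min\mathcal H\to\mathcal H_\infty$.

By Theorem 1, $\langle z\rangle$ is a minimiser. So (15) gives the limits of $q_N$ and of the law of $\langle y_i\rangle$. If $\kappa>0$ it also gives the joint law and $P_N\to P^*$. If $\kappa=0<\mu$, the joint law follows from $\mathbb E(x_I-|y_I|)\to\bar R-\mathbb E|Y^*|=0$. In all cases $H_N=|e_*|^2\to\beta^2$.

We record three consequences, valid uniformly in $\omega$ and in the choice of minimiser:
$$e_*^\omega\to0,\qquad\frac1N\sum_ix_i^*\to\bar R,\qquad\text{law of }k_I^\omega y_I^*\to\text{law of }Y^*.\tag{16}$$
The last limit is in the quadratic Wasserstein distance. It holds because $Y^*$ is symmetric and independent of $k_I^\omega$.

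*Agents who stop trading.* Let $\mu>0$ in case I. Put $S=\{j:g_j=0\}$, and let $A$ be the set of agents with at least one index in $S$. For small $t>0$ define
$$z^t=z^*+t\Big(\mathbf 1_S-\frac{|S|}{\sum_jz^*_j}z^*\Big)\ge t\mathbf 1_S.$$
Then $g\cdot z^t=0$. The sum of the coordinates is unchanged, so $B(z^t-z^*)=K(y^t-y^*)$. Hence (5) gives $\mathcal H(z^t)\le\min\mathcal H+Ct^2$, and (15) gives $\mathbb E\big[[\mu-|W|]_+x_I^t\big]\le Ct^2$. Since $x_i^t\ge t/2$ on $A$,
$$|A|/N\le\mathbb P(|W|>\mu-\sqrt t)+C\sqrt t.$$
Letting $t\to0$ after $N\to\infty$, we get
$$|A|\le(1-\phi_0+o(1))N.\tag{17}$$
Agents outside $A$ stop trading, by Theorem 1. Agents with $\langle y_i\rangle\ne0$ do not, and by weak convergence their fraction is at least $1-\phi_0-o(1)$.

*Case E.* Mix $(X^*,Y^*)$ slightly with a pair in $\mathcal C$ having $\rho<0$, and then shrink it slightly. This gives $(X,Y)$ with $\rho(Y)<0$, $\bar R-\delta\le\mathbb EX<\bar R$ and $P\le P^*+\delta$. Apply part (b) of the lemma with a tolerance $\delta'$ much smaller than $\bar R-\mathbb EX$.

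Since $\alpha<1$, there is $y'$ with $K(y+y')=\sqrt N\tilde R$ and $|y'|\le C\delta'\sqrt N$. Add $|y_i'|$ to each $x_i$, and then add a common non-negative constant to bring the mean to $\bar R$. The resulting point has $z\ge0$, $e=0$ and $P_N\le P^*+C\delta$. Thus $\min\mathcal H=0$, and $H_N=0$ by Theorem 1(i).

For $u_{i\sigma}(0)=\sigma u_0$ we have $|z-u(0)|^2=2NP_N$. So the limit $z^\infty$ of Theorem 1(ii) also has $P_N\le P^*+C\delta$. This bounds $|y|^2/N$, and then (2) with $e=0$ bounds $m$. Part (a) of the lemma gives $\rho_m(y_I)\le\delta$, and (14) gives $\mathcal D\le C\delta$. As $\kappa>0$, this completes the proof. ∎

### 3.4. Average price/return fluctuations

Consider the on-line process with $\eta=0$ at fixed $N$, and put
$$h=N\mathbb E_\omega e_*^2=NH_N/\Omega,\qquad\Sigma=N\langle\!\langle e^2\rangle\!\rangle.$$
We have $N\mathbb E_\omega[e\,e_*]=h+g\cdot z$ and $\langle\!\langle g\cdot z\rangle\!\rangle=0$, so $\Sigma=h+\delta p^2$. Since $z_j^*>0$ implies $g_j=0$, Theorem 1 gives $\mathbb EV(u(L))=o(L)$. Averaging (7) over time therefore yields
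$$\delta p^2=\frac\Gamma2\langle\!\langle Ne^2a\rangle\!\rangle\qquad\text{for every }\Gamma>0.\tag{18}$$
For constant $a$ this would have the form of the classical misadjustment relation for least-mean-squares filters [15]. Here $a$ is itself generated by the dynamics.

To control it, choose from now on the minimiser $z^*=\langle\!\langle z\rangle\!\rangle$. The last term of (9) then averages to zero, and (8) gives $2\Gamma\langle\!\langle V\rangle\!\rangle\le\langle\!\langle\|\Delta\tilde u\|_*^2\rangle\!\rangle$. Now $\Delta\tilde u=\Gamma(e\,b^\omega+g)$. Since $B(B^TB)^+B^T$ is an orthogonal projection, $\|b^\omega\|_*^2\le\Omega N$, and hence $\|g\|_*^2\le\Omega h\le\Omega\Sigma$. We conclude that
$$\langle\!\langle V\rangle\!\rangle\le2\Gamma\Omega\Sigma.\tag{19}$$

## 4. Steady states

### 4.1. $\eta=0$

#### 4.1.1. The 1+0 phase and the 2-phase

For $\alpha>\alpha_c$ we have $\kappa=0$ and $Y^*=\mathrm{sgn}(W)[|W|-\mu]_+$. If $\mu=0$, then (13) gives $\nu=1/\alpha$, $q=\lambda^2/(\alpha-1)$ and $H=\lambda^2(\alpha-1)$. This solution is admissible exactly when $\mathbb E|Y^*|\le\bar R$, that is, when $\alpha\ge\alpha^\star$.

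For $\alpha_c<\alpha<\alpha^\star$ we therefore have $\mu>0$ and $\alpha\nu=1-\phi_0$. As $\alpha\downarrow\alpha_c$, $H=(\min_{\mathcal C}\rho)^2\to0$ while $\tau\ge\lambda$. Hence
$$1-\phi_0\to\alpha_c\qquad(\alpha\downarrow\alpha_c).\tag{20}$$
At $\alpha_c$ the minimiser of $\rho$ satisfies (12) and (13) with $\kappa=0$ and $\nu=1$. Then $q=\mathbb E[WY^*]-\mu\bar R=\tau^2-\mu\bar R$, so $\mu\bar R=\lambda^2$. With $\zeta=\mu\sqrt{\alpha_c/2}/\tau$ this gives
$$\alpha_c=\mathrm{erfc}\,\zeta,\qquad\frac{\bar R^2}{\lambda^2}=\frac{\exp(-\zeta^2)}{\sqrt\pi\,\zeta}-\mathrm{erfc}\,\zeta,$$
which is the threshold predicted in [2].

#### 4.1.2. The non-ergodic phase

Let $\alpha<\alpha_c$, $\Gamma<2$ and $u_{i\sigma}(0)=\sigma u_0$. The order parameter $q$ was computed with replicas for $u_0=0$ in [1], while biased starts were simulated in [1, 2]. Theorem 2 determines it for every $u_0$. The field $W$ is Gaussian with mean $\kappa u_0$ and variance $(\lambda^2+q)/\alpha$, the investments are given by (12), and $(q,\kappa,\mu)$ solves
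$$q=\mathbb EY^{*2},\qquad\mathbb EX^*=\bar R,\qquad\mathbb E\,\frac{\partial Y^*}{\partial W}=\alpha,\qquad\kappa>0.$$
The answer is the same for both processes and all $\Gamma<2$. The initial condition is never forgotten, since $\mathbb EY^*$ has the sign of $u_0$. An analogous heuristic calculation for the Minority Game at $\Gamma\to0$ appears in [5].

#### 4.1.3. Dependence of the fluctuations on the learning rate

For $\alpha>\alpha^\star$, let $s>0$ be the unique solution of $\mathbb E\max(s,|Y^*|)=\bar R$. Define
$$a_0=\begin{cases}\mathbb P(Y^*>0)=\tfrac12(1-\phi_0),&\alpha_c<\alpha<\alpha^\star,\\[2pt] \mathbb P(Y^*>-s)=\tfrac12\big[1+\mathrm{erf}(s/\sqrt{2q})\big],&\alpha>\alpha^\star.\end{cases}$$
In the iterated limits below, $\lim_N$ stands for either the upper or the lower limit in probability.

**Theorem 3.** *Consider the on-line process with $\eta=0$, $\alpha>\alpha_c$ and $\alpha\ne\alpha^\star$. Let $u(0)$ be arbitrary if $\alpha<\alpha^\star$, and let $u_{i\sigma}(0)=\sigma u_0$ if $\alpha>\alpha^\star$.*

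*(i) If $\alpha<\alpha^\star$ and $\Gamma a_0<2$, then w.h.p.*
$$\delta p^2\le\frac{\Gamma a_0}{2-\Gamma a_0}\,\frac H\alpha+o(1).$$

*(ii) In both phases,*
$$\lim_{\Gamma\to0}\lim_N\frac{\delta p^2}{\Gamma}=\frac{a_0H}{2\alpha}.$$

*(iii) For every fixed $\Gamma>0$,*
$$\lim_{\alpha\downarrow\alpha_c}\lim_N\frac{\delta p^2}{H/\alpha}=\begin{cases}\dfrac{\Gamma\alpha_c}{4-\Gamma\alpha_c},&\Gamma<4/\alpha_c,\\[6pt] \infty,&\Gamma\ge4/\alpha_c.\end{cases}$$

*Proof.* By Theorem 2, $h\to H/\alpha>0$.

*Step 1: an upper bound on $a$ for $\alpha<\alpha^\star$.* The sum $g_{i+}+g_{i-}=-\mathbb E_\omega e_*$ is the same for all agents. It is positive, because by (17) some agent lies outside $A$. Hence $|S|=|A|\le(2a_0+o(1))N$.

Given $\omega$, each agent with $k_i^\omega y_i^*<0$ has an index $j\in S$ with $b_j^\omega=0$. By (16) there are at least $(a_0-o(1))N$ such agents. So at most $(a_0+o(1))N$ indices in $S$ have $b_j^\omega=1$. Propensities outside $S$ tend to $-\infty$, so almost surely $a\le a_0+o(1)$ at all large times. Then (18) gives
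$$h/\Sigma\ge1-\Gamma a_0/2-o(1),\tag{21}$$
which proves (i).

*Step 2: the value of $a$ when $V$ is small.* Fix $\varepsilon>0$ and an upper bound for $\Gamma$. We claim that there is $v_0\in(0,1)$ such that w.h.p., for all $\omega$,
$$V\le v_0N\quad\Longrightarrow\quad\begin{cases}a\ge a_0-\varepsilon,&\alpha<\alpha^\star,\\ |a-a_0|\le\varepsilon,&\alpha>\alpha^\star.\end{cases}\tag{22}$$
Moreover one $v_0$ serves for all $\alpha\in(\alpha_c,\alpha^\star)$.

Suppose $V\le v_0N$. By (6), $|e-e_*|\le\sqrt{2V/N}$ and $|x-x^*|^2+|y-y^*|^2\le V$. By (16), each of the following is then at most $2\sqrt{v_0}$: the residual $|e|$, the difference $|N^{-1}\sum_ix_i-\bar R|$, and the Wasserstein distance between the laws of $k_I^\omega y_I$ and $Y^*$.

Let $\alpha<\alpha^\star$. An agent with $k_i^\omega y_i>\Gamma\sqrt{v_0}$ has $u_{i,k_i^\omega}\ge2k_i^\omega y_i>\Gamma|e|$. Chebyshev's inequality gives
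$$a\ge\mathbb P\big(Y^*>\Gamma\sqrt{v_0}+v_0^{1/4}\big)-4\sqrt{v_0}.$$
The density of $Y^*$ on $(0,\infty)$ is at most $\sqrt{\alpha^\star}/\lambda$, which proves the claim in this phase.

Let $\alpha>\alpha^\star$. Each step adds $\Gamma e$ to $u_{i+}+u_{i-}$ for every $i$, so these sums share a common value $2s'$. It follows that $x_i=\max(s',|y_i|)$, and hence $|\mathbb E\max(s',|Y^*|)-\bar R|\le4\sqrt{v_0}$. Thus $s'$ is close to $s>0$ when $v_0$ is small. For $s'>0$, the propensity $u_{i\sigma}$ has the sign of $s'+\sigma y_i$ and at least its modulus. So $a$ lies between the two fractions of agents with $s'+k_i^\omega y_i>\pm2\Gamma\sqrt{v_0}$. Both are close to $\mathbb P(Y^*>-s)$, which proves (22).

*Step 3: small $\Gamma$.* For $\Gamma\le1$, (18) and $a\le1$ give $\Sigma\le2h$ and $\delta p^2\le\Gamma h$. The current state is independent of $V$, so (19) yields
$$\langle\!\langle Ne^2\mathbf 1\{V>v_0N\}\rangle\!\rangle\le2\,\delta p^2+\frac{2h\langle\!\langle V\rangle\!\rangle}{v_0N}=O(\Gamma/v_0).$$
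With Steps 1 and 2 we get $\langle\!\langle Ne^2a\rangle\!\rangle=a_0h+O(\varepsilon+\Gamma/v_0)$. Inserting this in (18) proves (ii).

*Step 4: the critical limit.* At fixed $\Gamma$, rare large excursions could dominate (18). We suppress them with a slowly decreasing weight. Take $0<v_1<v_0$ and $0<\theta<1/2$, and put
$$U=v_1+V/N,\qquad\psi=(v_1/U)^\theta\le1.$$
By (16), w.h.p. $|e_*|\le\sqrt{v_1}$ in every state. Then $|e|\le3\sqrt U$, and (7) gives $(\Delta U)^2\le Ce^2U$. In this step the constants $C$ depend only on $\Gamma$.

For $r>-1$ we have $(1+r)^{1-\theta}\ge(1+r)(1-\theta r)$. Taking $r=\Delta U/U$ gives
$$\Delta(U^{1-\theta})\ge U^{-\theta}\big[(1-\theta)\Delta U-C\theta e^2\big].$$
The left-hand side has time average zero, so $\langle\!\langle\psi\,\Delta V\rangle\!\rangle\le C\theta\Sigma$.

Insert (7) and use $N\mathbb E_\omega[e\,e_*]\ge h$. Use (22) where $V\le v_0N$, and $\psi\le(v_1/v_0)^\theta$ elsewhere. This gives
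$$h\langle\!\langle\psi\rangle\!\rangle\le\Big\{\big[1-\tfrac\Gamma2(a_0-\varepsilon)\big]_++(v_1/v_0)^\theta+C\theta\Big\}\Sigma.$$
Also $\psi\ge1-V/(Nv_1)$, so (19) gives $\langle\!\langle\psi\rangle\!\rangle\ge1-2\Gamma\alpha\Sigma/v_1$. Therefore
$$\frac h\Sigma\le\big[1-\tfrac\Gamma2(a_0-\varepsilon)\big]_++(v_1/v_0)^\theta+C\theta+\frac{2\Gamma\alpha h}{v_1}.$$
Let $N\to\infty$ and then $\alpha\downarrow\alpha_c$, so that $h\to0$ and, by (20), $a_0\to\alpha_c/2$. Then let $v_1$, $\theta$ and $\varepsilon$ tend to zero, in this order. Together with (21), this shows that $h/\Sigma\to[1-\Gamma\alpha_c/4]_+$. Since $\delta p^2/h=\Sigma/h-1$, (iii) follows. ∎

Part (ii) gives the initial slope of the roughly linear growth of $\delta p^2$ with $\Gamma$ seen numerically in [1]. Part (iii) involves no expansion in $\Gamma$. For $\lambda=\bar R$ one has $\alpha_c\approx0.66$, so the critical learning rate is about $6.0$.

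### 4.2. $\eta>0$

The ansatz made in [2] for $\eta>0$ corresponds to $\mu<0$ in (12). The sign of $\mu$, however, has to be computed.

**Theorem 4.** *Let $\eta>0$, and consider either process with any $\Gamma>0$ and any $u(0)$. The fraction of agents who stop trading has a positive limit if and only if*
$$\eta<\eta_c=\frac{(\alpha^\star-1)^2}{8\alpha^\star}\qquad\text{and}\qquad\alpha_-<\alpha<\alpha_+,$$
*where*
$$\alpha_\pm=\frac{4\alpha^\star}{\Big(\alpha^\star+1\mp\sqrt{(\alpha^\star-1)^2-8\eta\alpha^\star}\Big)^2}.$$
*In this region $\mu>0$, the limit is $\phi_0=\mathrm{erf}\big(\mu\sqrt{\alpha/2}/\tau\big)$, and $X^*=|Y^*|$. Outside it the limit is zero.*

*Proof.* If $\mu\le0$, then $X^*>0$ almost surely, and by Theorem 2 the fraction tends to zero. If $\mu>0$, Theorem 2 gives the stated limit. It remains to decide when $\mu>0$.

Let $(X^0,Y^0)$ be the unique minimiser of $F=[\rho]_+^2+\eta\alpha P$ subject only to $X\ge|Y|$, and put $r_0=\mathbb EX^0$. From (14) and $[\rho]_+^2\ge2\beta\rho-\beta^2$,
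$$F(X^0,Y^0)\ge F(X^*,Y^*)-\frac{2\beta\sqrt\alpha}{\tau}\,\mu\,(r_0-\bar R).$$
If $r_0\ne\bar R$, then $F(X^0,Y^0)<F(X^*,Y^*)$, so $\mu(r_0-\bar R)>0$. If $r_0=\bar R$, the two minimisers coincide and $\mu=0$. Hence $\mu>0$ if and only if $r_0>\bar R$.

The pair $(X^0,Y^0)$ obeys the first-order conditions of section 3.2 with $\mu=0$ and its own parameters $\tau_0,\kappa_0,\nu_0$. Thus $X^0=|Y^0|$, and $Y^0$ is a centred Gaussian, of variance $q_0$ say. We have $\alpha\nu_0=1/(1+2\kappa_0)$ and $\kappa_0=\eta/(1-\nu_0)$. Consequently
$$\alpha=\frac{1-\nu_0}{\nu_0(1-\nu_0+2\eta)},\qquad\frac{q_0}{\lambda^2+q_0}=\alpha\nu_0^2.$$
The first relation is a decreasing bijection from $\nu_0\in(0,1)$ to $\alpha\in(0,\infty)$.

Since $r_0=\sqrt{2q_0/\pi}$, the condition $r_0>\bar R$ is equivalent to $\alpha\nu_0^2>1/\alpha^\star$, that is, to
$$\alpha^\star\nu_0^2-(\alpha^\star+1)\nu_0+1+2\eta<0.$$
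This quadratic has two distinct real roots exactly when $\eta<\eta_c$, and both then lie in $(1/\alpha^\star,1)$. At a root, $\alpha=1/(\alpha^\star\nu_0^2)$, which gives $\alpha_\pm$. ∎

For $0<\eta<\eta_c$ the market thus passes from the 1+2 phase to the 1+0 phase and back as $\alpha$ increases. The window tends to $(1/\alpha^\star,\alpha^\star)$ as $\eta\to0$, and it closes at $\eta_c$. For $\lambda=\bar R$ one finds $\eta_c\approx0.031$. The smallest positive value simulated in [2] was $\eta=0.05$, so at this ratio of $\lambda$ to $\bar R$ the new phase could not have been seen there.

The phase is not confined to small $\eta$. For $\eta=1$ it exists as soon as $\alpha^\star>5+2\sqrt6$, that is,
$$\lambda/\bar R>\sqrt{\pi(2+\sqrt6)}\approx3.74.$$
The argument in [1] that no agent abstains at $\eta=1$ assumes that the mean of $R-p$ is positive. In the new phase this mean is negative, because $-\mathbb E_\omega e_*=g_{i+}+g_{i-}>0$ for any agent outside $A$.

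## 5. Concluding remarks

In the inefficient phases, the persistent order parameters $H$ and $q$ of the linearised market are the same for on-line and batch learning, at every learning rate and from every initial condition. They follow from one convex effective-agent problem. The same problem describes the efficient phase for $\Gamma<2$ and a uniform initial bias, and it reveals the re-entrant phase at $0<\eta<\eta_c$. The on-line fluctuations at $\eta=0$ do depend on $\Gamma$, and at the efficiency transition they single out the rate $4/\alpha_c$.

Several questions remain open. We have not obtained $\delta p^2$ at general $(\alpha,\Gamma)$, where (18) reduces the problem to a weighted average of the fraction of investing agents. Nor have we treated the fluctuations for $\eta>0$. In the efficient phase with $\Gamma\ge2$ we have shown that $H_N=0$ w.h.p., but not which minimiser is selected. Finally, we always take the long-time limit first, so our results do not address the transients described by the effective process of [2].
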